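\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Nx}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}

\title{The cost of event-driven market making\\ in a Hawkes limit order book model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the order book model of Abergel, Hur\'e and Pham, the market maker revises her orders only when an order from another participant arrives. We study how much she could gain by also acting between arrivals. The order flow is an uncontrolled stable Hawkes process with an exponential kernel and a single decay rate, and $\eps$ is the ratio of this rate to the total baseline intensity.

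Whenever the baseline vector is not an eigenvector of the branching matrix, we construct a book, driven by market orders only, in which every event-driven strategy loses at least $c\min(1,\eps^{3/2})$ per arriving order over arbitrarily long horizons. This rate is the worst possible: if the reward increments and the span of the relative value function are bounded by $B$, no book loses more than $CB\min(1,\eps^{3/2})$ per order. For terminal rewards in $[0,1]$, with no span condition, the loss over $N$ orders is at most $C\sqrt{N\eps^3}$, and our example attains the threshold $N\asymp\eps^{-3}$ for small $\eps$. The constants depend only on the branching matrix and on the direction of the baseline.
\end{abstract}

\section{Introduction}

A trading algorithm is called event-driven if it wakes up when the order book receives a message, updates its own orders, and sleeps until the next message. This design is natural when the market does not change between messages. It is less so when orders excite one another. A period of silence then carries information, because the excitation fades and the odds on the type of the next order move.

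\citet{AS} studied market making as a stochastic control problem around a reference price. \citet{HLR} modeled the queues themselves, with intensities that depend on the current book, and \citet{AJ} studied a book driven by Hawkes processes. \citet{CJR} and \citet{Ju} treated market making under self-exciting flows with continuous quoting. Recently, \citet{APZ} gave performance guarantees for policies that use a filtered and truncated history of such a flow. Our starting point is the work of \citet{AHP}, who turn market making in a book with price-time priority into a Markov decision process indexed by the arrivals. Their assumption \textbf{(Harrivals3)} makes the market maker event-driven. They regard it as mild when arrivals are frequent, and suggest piecewise constant controls as a relaxation. In their extension to Hawkes flows, the proof of their Theorem~5.1 identifies the value over all predictable strategies with the fixed point of an operator that selects one action per arrival.

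The restriction has been examined for jump processes whose rates do not move between jumps. \citet{Fe} showed that acting at jumps is enough for discounted problems. With a deadline, \citet{NSK} showed that deciding later can be strictly better, and \citet{BHHK} compute both values. Another line of work freezes the control on a time grid: see \citet{Kr} and \citet{JPR} for diffusions, and \citet{ZO}, who identify the first-order loss for finite-state jump processes. This last expansion concerns holding periods much shorter than the time between jumps. Here the holding period equals the time between jumps, and the rates move while the action is held. We know of no earlier sharp estimate of the loss in this situation.

The relevant parameter is $\eps=\beta/\Lambda$, where $\beta$ is the decay rate of the kernel and $\Lambda$ is the total baseline intensity. It is invariant under a change of time unit, so a high arrival rate does not by itself make the restriction mild. We first show that, for every flow satisfying a non-degeneracy condition, a book with a single order of the market maker makes her lose at least $c\min(1,\eps^{3/2})$ per arrival (Theorem~\ref{th:lower}). The two values identified in \citet{AHP} can therefore differ by an amount proportional to the horizon. For small $\eps$, a fixed number of extra revisions between arrivals does not improve the worst-case exponent (Proposition~\ref{pr:k}).

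The second half of the paper shows that the example is extremal. Under a bounded-span condition, the loss is $O(\min(1,\eps^{3/2}))$ per arrival in every book (Theorem~\ref{th:upper}). This is less than the amount, of order $\eps$, by which the odds move between two arrivals, and it requires no margin or concavity assumption on the decisions. The proof builds a fictitious flow, known one arrival in advance, from the past waiting times. Without the span condition we obtain a sharp threshold: as $\eps\to0$, the number of arrivals needed for some bounded reward to separate the two classes of strategies is of order $\eps^{-3}$ for non-degenerate flows (Theorem~\ref{th:free}).

Section~\ref{s:model} describes the model. Section~\ref{s:lower} contains the example, Section~\ref{s:upper} the matching bound, and Section~\ref{s:free} the case of bounded rewards. Two drift estimates are proved in the appendix.

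\section{Model setup}\label{s:model}

We write $|\cdot|$ for the $\ell^1$ norm and $\|\cdot\|$ for the Euclidean norm. Inequalities between vectors are componentwise.

\subsection{Order flow}

There are $D$ types of orders. The $j$th order arrives at time $T_j$ and has type $m_j$, and $N_t$ counts the orders up to time $t$. Type $m$ has intensity $\lambda_m(t-)$, where
\[
\lambda(t)=\mu+\sum_{T_j\le t}\beta e^{-\beta(t-T_j)}\alpha_{m_j}
\]
and $\alpha_m$ is the $m$th column of a matrix $\alpha$. The following holds throughout.

\medskip\noindent\textbf{(Hflow)} The rate $\beta$ and the entries of $\mu$ are positive. The matrix $\alpha$ is non-negative with spectral radius less than $1$. The market maker does not affect the flow.

\medskip
Set $\Lambda=|\mu|$, $\nu=\mu/\Lambda$ and $\eps=\beta/\Lambda$. The positive constants $c,C,\eps_0$, and those implicit in $O(\cdot)$, depend only on $(\alpha,\nu)$. The first two may change from line to line, and $\eps_0\le1/2$ is taken small enough.

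We measure time in units of $1/\beta$ and put $x(t)=\lambda(t)/\Lambda$. The intensity vector is then $x/\eps$. Between orders $\dot x=\nu-x$, and an order of type $m$ adds $\eps\alpha_m$ to $x$. The process stays in $\X=\nu+\alpha\R_+^D$ and starts at $\nu$ unless we say otherwise. Define
\[
p(x)=\frac{x}{|x|},\qquad v(x)=\frac{\nu-x}{|x|},\qquad x^*=(\mathrm{Id}-\alpha)^{-1}\nu,\qquad h^\top=(1,\dots,1)(\mathrm{Id}-\alpha)^{-1},
\]
and let $\Phi_r$ be the flow of the vector field $v$. On the convex set $\{x\ge\nu\}$, the functions $p$ and $v$ are bounded together with their first two derivatives. Direct computation gives $|v|\le1$, $\nu\le\Phi_r(y)\le y$, and
\begin{equation}\label{eq:p}
\frac{d}{dr}p(\Phi_r(y))=\frac{\nu-p(\Phi_r(y))}{|\Phi_r(y)|^2},\qquad |p(x)-p(x')|\le\frac{2|x-x'|}{|x|}.
\end{equation}

Let $T_0=0$, $x_j=x(T_j-)$, $y_j=x(T_j)$, and let $\F_j$ be the history up to $T_j$. The rescaled waiting time $u_j=\eps^{-1}\int_{T_{j-1}}^{T_j}|x(t)|\,dt$ is standard exponential and independent of $\F_{j-1}$, and
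\begin{equation}\label{eq:chain}
x_j=\Phi_{\eps u_j}(y_{j-1}),\qquad \P(m_j=m\mid\F_{j-1},u_j)=p_m(x_j),\qquad y_j=x_j+\eps\alpha_{m_j}.
\end{equation}

We use the branching property of Hawkes processes \citep{HO} in the following form. If $y\le y'$, the flow started at $y'$ is the superposition of a flow started at $y$ and an independent flow with zero baseline started at $y'-y$. We call the orders of the latter \emph{extra}. The mean of its normalized intensity is $e^{-(\mathrm{Id}-\alpha)t}(y'-y)$, so the total number $\Nx$ of extra orders satisfies
\begin{equation}\label{eq:extra}
\E\Nx=h\cdot(y'-y)/\eps.
\end{equation}

The next lemma is proved in Appendix~\ref{a:conc}.

\begin{lemma}\label{le:conc}
There is $L=L(\alpha,\nu)$ such that, for $\eps\le\eps_0$ and all $j\ge0$, we have $\E|y_j|^2\le C$ and $\P(|y_j|>L)\le C\eps^3$. If also $j\ge\eps^{-2}$, then $\E|y_j-x^*|^2\le C\eps$.
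\end{lemma}

\subsection{Order book representation}

A \emph{book} consists of a countable state space $E$, an initial state $z_0$, finite non-empty action sets $A_z$, transition maps $e^a_m$, and a terminal reward $g:E\to\R$. If action $a_j\in A_{z_{j-1}}$ is in force when the $j$th order arrives, then
\[
z_j=e^{a_j}_{m_j}(z_{j-1}).
\]
This covers the Hawkes model of \citet[Section~5]{AHP}. There $D=4K+2$, where $K$ is the number of visible limits on each side, and $z$ records cash, inventory, prices, queues, and the positions and ranks of at most $\bar M$ orders of the market maker.

\subsection{Market maker strategies}

A \emph{continuous} strategy chooses at time $T_{j-1}$ a measurable schedule of actions, to be followed until the next arrival. Thus $a_j$ is a function of $\F_{j-1}$ and $u_j$. The strategy has \emph{at most $k$ revisions} if each schedule changes action at most $k$ times. It is \emph{event-driven} if $k=0$, which is assumption \textbf{(Harrivals3)}. Independent randomization may be included in $\F_0$.

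Let $V_n(z,y)$ and $U_n(z,y)$ be the suprema of $\E g(z_n)$ over continuous and event-driven strategies, starting from $(z,y)\in E\times\X$. We abbreviate $V_N=V_N(z_0,\nu)$ and $U_N=U_N(z_0,\nu)$. A schedule can be optimized separately for each waiting time, so $V_0(z,y)=g(z)$ and
\begin{equation}\label{eq:dp}
\begin{split}
V_n(z,y)&=\int_0^\infty e^{-u}H_n(z,\Phi_{\eps u}(y))\,du,\\
H_n(z,x)&=\max_{a\in A_z}\sum_m p_m(x)\,V_{n-1}(e^a_m(z),x+\eps\alpha_m).
\end{split}
\end{equation}

For a calendar horizon $T$, define $V^T$ and $U^T$ in the same way with the reward $g(z_{N_T})$. The law of large numbers of \citet[Theorem~1]{BDHM} states that $N_T/T\to|x^*|/\eps$ in $L^2$. If one order changes $g$ by at most $B$, then $|V^T-V_N|$ and $|U^T-U_N|$ are at most $B\,\E|N_T-N|$. Taking $N=\lfloor T|x^*|/\eps\rfloor$, we see that the two horizons then give the same \emph{long-run loss per order}:
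\begin{equation}\label{eq:longrun}
\mathcal L:=\limsup_{T\to\infty}\frac{V^T-U^T}{\E N_T}=\limsup_{N\to\infty}\frac{V_N-U_N}{N}.
\end{equation}

\begin{remark}
Any sequence of cancellations and submissions between two arrivals leads to a placement that one action could have reached. Our continuous strategies therefore include all those feasible under price-time priority. They may also undo a cancellation before the next arrival. This only strengthens the upper bounds, and our examples make no use of it.
\end{remark}

\section{A lower bound on the cost of event-driven trading}\label{s:lower}

\subsection{Presentation of the example}

The lower bounds require that self-excitation changes the average composition of the flow.

\medskip\noindent\textbf{(Hmix)} The vector $\nu$ is not an eigenvector of $\alpha$.

\medskip
This is equivalent to $p(x^*)\ne\nu$. We can thus fix a set $I$ of types such that $\pi(x):=\sum_{m\in I}p_m(x)$ satisfies $\pi(x^*)\ne\pi(\nu)$. Note that $0<\pi(x^*)<1$. With $D=2$, for instance, two independent self-exciting flows satisfy \textbf{(Hmix)} as soon as their branching ratios differ.

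\begin{example}\label{ex}
Types in $I$ are unit buy market orders and the other types are unit sell market orders. There are no limit or cancel flows. Take $K=2$ and $\bar M=1$, with empty visible limits. The public quotes are the constant boundary volumes, and they stay at prices $0$ and $3$. The market maker may hold one order, at price $1$ or $2$. It is alone in its queue, so the next market order on its side executes it. For a parameter $\theta\in(0,1)$, the reward is
\[
g=\text{cash}+(1+\theta)\times\text{inventory}.
\]
She starts with no cash or inventory, and there is no inventory penalty.
\end{example}

\begin{theorem}\label{th:lower}
Assume \textbf{(Hflow)} and \textbf{(Hmix)}, and let $\eps>0$. For every $N\ge3\max(1,\eps^{-2})$ there is $\theta$ such that, in Example~\ref{ex},
\[
V_N-U_N\ge cN\min(1,\eps^{3/2}).
\]
There is also $\theta$, independent of the horizon, for which $\mathcal L\ge c\min(1,\eps^{3/2})$.
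\end{theorem}

\subsection{Proof of Theorem \ref{th:lower}}

Put $\pi_j=\pi(x_j)$ and $\bar\pi_j=\E[\pi_j\mid\F_{j-1}]$. These are the probabilities of a buy order as seen by a continuous and by an event-driven market maker. The first lemma says that, for small $\eps$, they differ by order $\eps$ inside a window of length of order $\sqrt\eps$.

\begin{lemma}\label{le:small}
Let $\eps\le\eps_0$. There is an interval $J\subset(0,1)$ of length $|J|\le C\sqrt\eps$ with the following property. For $j\ge\eps^{-2}+1$, on an event of $\F_{j-1}$ of probability at least $1/2$, we have $\bar\pi_j\in J$ and
\[
\E\big[\operatorname{dist}(\pi_j,\Gamma)^2\,\one_{\pi_j\in J}\mid\F_{j-1}\big]\ge\frac{c\,\eps^2}{(k+1)^2}
\]
for every $k\ge0$ and every $\F_{j-1}$-measurable set $\Gamma$ of at most $k+1$ points.
\end{lemma}

\begin{proof}
By Lemma~\ref{le:conc}, the event $\{|y_{j-1}-x^*|\le C_1\sqrt\eps\}$ has probability at least $1/2$ for a suitable $C_1$. Let $J$ be the closed interval with center $\pi(x^*)$ and radius $2(C_1+1)\sqrt\eps$. On this event, \eqref{eq:p} shows that $J$ contains $\bar\pi_j$ and all the values of $u\mapsto\pi(\Phi_{\eps u}(y_{j-1}))$ on $[0,1]$. Since $\pi(x^*)\ne\pi(\nu)$, it also shows that this map is monotone on $[0,1]$, with slope at least $c_1\eps$ in absolute value.

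The $u\in[0,1]$ sent within $c_1\eps/(4(k+1))$ of $\Gamma$ therefore have Lebesgue measure at most $1/2$. The variable $u_j$ falls in the rest of $[0,1]$ with probability at least $1/(2e)$.
\end{proof}

\begin{lemma}\label{le:large}
If $\eps\ge\eps_0$ and $N\ge3$, then $\sum_{j\le N}\E(\pi_j-\bar\pi_j)^2\ge cN$.
\end{lemma}

\begin{proof}
The process $h\cdot x(t)$ has drift $|x^*|-|x(t)|$ and never falls below its initial value. By compensation, $\E\int_0^{T_n}|x(t)|\,dt=\eps n$ and $\E T_n=\eps\sum_{j\le n}\E|x_j|^{-1}$. Stopping at $T_n$ thus gives $\sum_{j\le n}\E|x_j|^{-1}\ge n/|x^*|$. Since $|x_j|\ge1$,
\begin{equation}\label{eq:often}
\sum_{j\le n}\P(|x_j|\le2|x^*|)\ge\frac{n}{2|x^*|}.
\end{equation}

Choose $C_2$ with $2|x^*|+\eps\max_m|\alpha_m|\le C_2\eps$ for all $\eps\ge\eps_0$. Starting from $y$, a silence of length $t$ corresponds to $\eps u=t+(1-e^{-t})|y-\nu|$. Hence, if $|y|\le C_2\eps$ and $u>C_2$,
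\begin{equation}\label{eq:relax}
|\Phi_{\eps u}(y)-\nu|\le C_2\eps\,e^{-\eps(u-C_2)}\le\frac{C_2}{u-C_2}.
\end{equation}
Since $x^*=\nu+\alpha x^*$ and $\pi(x^*)\ne\pi(\nu)$, some type $m$ has $\kappa:=\sum_{i\in I}\alpha_{im}-\pi(\nu)|\alpha_m|\ne0$. For this type,
\[
|\pi(\nu+\eps\alpha_m)-\pi(\nu)|=\frac{\eps|\kappa|}{1+\eps|\alpha_m|}\ge c_2.
\]

Fix $\delta\in(0,1)$, put $\bar u=C_2+C_2/\delta$, and suppose $|x_j|\le2|x^*|$. By \eqref{eq:relax}, with conditional probability at least $e^{-\bar u}\nu_m/2$ we have $u_{j+1}\ge\bar u$ and $m_{j+1}=m$. Then $|y_{j+1}-\nu-\eps\alpha_m|\le\delta$ and $|y_{j+1}|\le C_2\eps$. In that case \eqref{eq:p} and \eqref{eq:relax} give
\begin{align*}
|\pi_{j+2}-\pi(\nu+\eps\alpha_m)|&\le\frac{2\delta(1+\eps)}{1+\eps|\alpha_m|}\le C\delta&&\text{if }u_{j+2}\le\delta,\\
|\pi_{j+2}-\pi(\nu)|&\le2\delta&&\text{if }u_{j+2}\ge\bar u.
\end{align*}
For $\delta$ small compared with $c_2$, this yields $\Var(\pi_{j+2}\mid\F_{j+1})\ge c$. We conclude by \eqref{eq:often} with $n=N-2$.
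\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
\emph{Step 1: the two values.} Selling at $2$ gains $1-\theta$ and buying at $1$ gains $\theta$. No other action can make a gain. If the next order is a buy with probability $q$, the best expected gain is
\[
\psi_\theta(q)=\max\{(1-\theta)q,\ \theta(1-q)\}=\theta(1-q)+(q-\theta)^+.
\]
An action has no effect on later opportunities, so $V_N=\sum_{j\le N}\E\psi_\theta(\pi_j)$ and $U_N=\sum_{j\le N}\E\psi_\theta(\bar\pi_j)$. The rule that quotes the ask if $a>\theta$, and the bid otherwise, falls short of $\psi_\theta(q)$ by
\[
\ell_\theta(q,a)=(q-\theta)^+-(q-\theta)\one_{a>\theta}\ge0.
\]
Consequently $V_N-U_N=\sum_{j\le N}\E\ell_\theta(\pi_j,\bar\pi_j)$.

\step{Step 2: averaging over $\theta$.} We use the classical representation of squared loss as a mixture of threshold losses \citep[see][]{Sc}. For almost every $\theta$, $\ell_\theta(q,a)$ equals $|q-\theta|$ if $\theta$ lies between $q$ and $a$, and is zero otherwise. So, for any interval $J$,
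\begin{equation}\label{eq:brier}
\int_J\ell_\theta(q,a)\,d\theta=\tfrac12(q-a)^2\qquad\text{if }q,a\in J.
\end{equation}
For $\eps\le\eps_0$, apply Lemma~\ref{le:small} with $\Gamma=\{\bar\pi_j\}$. It covers at least $N/3$ indices, so $\int_J(V_N-U_N)\,d\theta\ge cN\eps^2$. For $\eps>\eps_0$, take $J=(0,1)$ and apply Lemma~\ref{le:large}. In both cases
\[
\frac1{|J|}\int_J\frac{V_N-U_N}{N}\,d\theta\ge c\min(1,\eps^{3/2}),
\]
which proves the first claim. The integrand lies in $[0,1]$ and $J$ does not depend on $N$. The second claim follows from the reverse Fatou lemma and \eqref{eq:longrun}.
\end{proof}

\begin{remark}
Suppose instead that the orders in $I$ are benign and earn $1-\theta$, that the others are toxic and cost $\theta$, and that the market maker either quotes both sides or abstains. The best expected gain is $(q-\theta)^+$, and the proof is unchanged. In this reading, \textbf{(Hmix)} is compatible with symmetry between the bid and the ask.
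\end{remark}

\subsection{Extension to piecewise constant controls}

In Example~\ref{ex} one revision suffices, because $\pi$ is monotone between arrivals. With a finer choice of quotes, the loss persists for any prescribed number of revisions.

\begin{proposition}\label{pr:k}
Assume \textbf{(Hflow)} and \textbf{(Hmix)}, and let $\eps\le\eps_0$ and $k\ge0$. There is a book, whose gain at each arrival lies in $[0,1]$ and depends only on the action and the order type, in which every strategy with at most $k$ revisions falls short of $V_N$ by at least $cN\eps^{3/2}/(k+1)^2$, for all $N\ge3\eps^{-2}$.
\end{proposition}

\begin{proof}
Take $J$ from Lemma~\ref{le:small}. The action $a$, which can be read as the skew of a two-sided quote, ranges over a grid of mesh $\delta$ in $J$ containing both endpoints. The reward is the sum of the gains. A buy order gains $|J|^{-1}\int_J(1-\theta)\one_{a>\theta}\,d\theta$, and a sell order gains $|J|^{-1}\int_J\theta\one_{a\le\theta}\,d\theta$. Given $\F_{j-1}$ and $u_j$, the expected gain is
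\[
\frac1{|J|}\int_J\psi_\theta(\pi_j)\,d\theta-\frac1{|J|}\int_J\ell_\theta(\pi_j,a_j)\,d\theta.
\]
By choosing the grid point nearest to $\pi_j$, a continuous strategy makes the subtracted term at most $\delta^2/|J|$. A schedule with at most $k$ revisions takes at most $k+1$ values, all known at $T_{j-1}$. By \eqref{eq:brier} and Lemma~\ref{le:small}, its subtracted term has mean at least $c\eps^2/((k+1)^2|J|)$ for at least $N/3$ indices. Take for $\delta$ a small multiple of $\eps/(k+1)$.
\end{proof}

\section{Optimality of the rate}\label{s:upper}

\subsection{Framework}

We return to an arbitrary book, and fix the scale of the rewards by the bounded-span condition familiar from average-reward control.

\medskip\noindent\textbf{(Hspan)} There is $B<\infty$ such that, for all $n$, $m$, $z,z'\in E$, $a\in A_z$ and $y\in\X$,
\[
|g(e^a_m(z))-g(z)|\le B,\qquad \big|[V_n(z,y)-g(z)]-[V_n(z',y)-g(z')]\big|\le B.
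\]

\begin{remark}
Both books of Section~\ref{s:lower} satisfy \textbf{(Hspan)} with $B=1$, since $V_n-g$ does not depend on $z$. In general, the second inequality says that a better starting position, such as better queue ranks, is worth a bounded amount. It can fail if the inventory is unbounded and prices are predictable.
\end{remark}

\begin{theorem}\label{th:upper}
Under \textbf{(Hflow)} and \textbf{(Hspan)}, for all $\eps>0$ and $N\ge1$,
\[
V_N-U_N\le CBN\min(1,\eps^{3/2}).
\]
In particular $\mathcal L\le CB\min(1,\eps^{3/2})$.
\end{theorem}

Under \textbf{(Hmix)}, the largest long-run loss among books with $B=1$ is therefore of exact order $\min(1,\eps^{3/2})$. The number of limits, the number of orders and the matching rule enter the bound only through $B$.

\subsection{Presentation of the replay strategy}

The continuous market maker knows $u_j$ when $a_j$ takes effect. The event-driven one knows only $u_{j-1}$. We let her play the optimal continuous strategy in a fictitious market that has the true order types, but whose waiting times are the true ones delayed by one step. Bounding the value of information by a non-anticipative coupling is a known principle \citep[see][]{ABZ}; the work lies in the accuracy of this coupling.

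The time $u_j$ is correlated with $m_j$, so it cannot be reused as it is. We remove the dependence by the conditional quantile transform of \citet{Ro}. Given $\F_{j-1}$ and $m_j$, the density of $u_j$ is proportional to $f_j(u)=e^{-u}p_{m_j}(\Phi_{\eps u}(y_{j-1}))$. Hence
\begin{equation}\label{eq:w}
w_j=-\log\frac{\int_{u_j}^\infty f_j(u)\,du}{\int_0^\infty f_j(u)\,du}
\end{equation}
is standard exponential and independent of $(\F_{j-1},m_j)$. Define the fictitious intensities by
\[
x'_1=\nu,\qquad x'_{j+1}=\Phi_{\eps w_j}(x'_j+\eps\alpha_{m_j}).
\]
The \emph{replay strategy} takes for $a_j$ a maximizer in $H_{N-j+1}(z_{j-1},x'_j)$. It is event-driven because $x'_j$ is $\F_{j-1}$-measurable.

The fictitious market would have exactly the Hawkes law if $m_j$ had conditional law $p(x'_j)$. Its true conditional law is $\bar p_j=\E[p(x_j)\mid\F_{j-1}]$. The following estimate, proved in Appendix~\ref{a:track}, does not involve the book.

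\begin{lemma}\label{le:track}
Let $d_j=|\bar p_j-p(x'_j)|$. Then $\sum_{j\le N}\E d_j^2\le CN\min(1,\eps^3)$ for all $N$.
\end{lemma}

\subsection{Proof of Theorem \ref{th:upper}}

We first show that \textbf{(Hspan)} also controls the dependence of the value on the intensity.

\begin{lemma}\label{le:lip}
Under \textbf{(Hspan)}, if $y\le y'$ belong to $\X$, then $|V_n(z,y')-V_n(z,y)|\le3B\,h\cdot(y'-y)/\eps$.
\end{lemma}

\begin{proof}
By \eqref{eq:dp}, the derivative of $u\mapsto V_n(z,\Phi_{\eps u}(y))$ is $V_n-H_n$ almost everywhere. So $V_{n-N_t}(z_{N_t},x(t))$, stopped at $T_n$, is a bounded supermartingale under every continuous strategy, and a martingale under the maximizing one. This holds in any filtration in which the flow keeps its intensity.

We use induction on $n$, the case $n=0$ being trivial. Couple the flows $x(\cdot)\le\tilde x(\cdot)$ started at $y$ and $y'$ as in \eqref{eq:extra}. Let $\tau$ be the time of the first extra order, and $T_n$ that of the $n$th order of the smaller flow. Up to $\tau\wedge T_n$, use in both markets the optimal strategy of the one with the larger value. The books coincide before $\tau$, so optional stopping gives
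\[
|V_n(z,y')-V_n(z,y)|\le\E\Big[\one_{\tau<T_n}\big|V_{i-1}(\tilde Z,\tilde x(\tau))-V_i(Z,x(\tau))\big|\Big].
\]
Here $i\ge1$ is the number of orders still to come in the smaller flow, $Z$ is the common state before $\tau$, and $\tilde Z$ is one transition away from $Z$.

By \textbf{(Hspan)}, changing $i$ to $i-1$ in the last term costs at most $B$, and then changing $Z$ to $\tilde Z$ costs at most $2B$. By induction and \eqref{eq:extra}, changing $x(\tau)$ to $\tilde x(\tau)$ costs at most $3B$ times the conditional mean number of extra orders after $\tau$. The right-hand side is thus at most $3B\,\E\Nx$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
\emph{Step 1: a bound valid for every book.} Follow the replay strategy and set
\[
G_j=H_{N-j+1}(z_{j-1},x'_j),\qquad Y_{j,m}=V_{N-j}\big(e^{a_j}_m(z_{j-1}),x'_j+\eps\alpha_m\big),\qquad 1\le j\le N,
\]
with $G_{N+1}=g(z_N)$. Then $G_j=\sum_mp_m(x'_j)Y_{j,m}$. Also $G_1=V_N$, because $\nu$ is a fixed point of $\Phi$. Since $w_j$ is standard exponential and independent of $(\F_{j-1},m_j)$, equation \eqref{eq:dp} gives $\E[G_{j+1}\mid\F_{j-1},m_j]=Y_{j,m_j}$. Therefore
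\begin{equation}\label{eq:delta}
\delta_j:=\E[G_{j+1}\mid\F_{j-1}]-G_j=\sum_m\big(\bar p_{j,m}-p_m(x'_j)\big)Y_{j,m},\qquad V_N-U_N\le\sum_{j\le N}\E|\delta_j|.
\end{equation}

\step{Step 2: conclusion.} By Lemma~\ref{le:lip} and \textbf{(Hspan)},
\[
|Y_{j,m}-V_{N-j}(z_{j-1},x'_j)|\le3B\,h\cdot\alpha_m+2B\le CB.
\]
The coefficients in \eqref{eq:delta} sum to zero, so $|\delta_j|\le CBd_j$. Lemma~\ref{le:track} and the Cauchy--Schwarz inequality finish the proof.
\end{proof}

\section{Extension to arbitrary bounded rewards}\label{s:free}

We now drop \textbf{(Hspan)}. The state may record the whole sequence of actions and order types, so $g$ may be any bounded function of that sequence, such as the indicator of reaching a profit target.

\begin{theorem}\label{th:free}
Assume \textbf{(Hflow)} and let $N\ge1$.
\begin{enumerate}
\item[(i)] For every book with $0\le g\le1$, we have $V_N-U_N\le C\sqrt{N\eps^3}$.
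\item[(ii)] Assume also \textbf{(Hmix)} and $\eps\le\eps_0$. In Example~\ref{ex} there are a parameter $\theta$ and a target for the profit after $N$ orders, which some continuous strategy reaches with probability at least $1-C/(N\eps^3)$, and every event-driven strategy with probability at most $C/(N\eps^3)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: proof of (i).} We may assume $\eps\le\eps_0$ and $N\eps^3\le1$, since the claim is otherwise trivial. In the notation of \eqref{eq:delta}, let $\Delta=\sum_{j\le N}\E|\delta_j|$ and $\sigma_j^2=\Var(G_{j+1}\mid\F_{j-1})$. As $G_j\in[0,1]$,
\[
\E G_{j+1}^2=\E\sigma_j^2+\E(G_j+\delta_j)^2\ge\E\sigma_j^2+\E G_j^2-2\E|\delta_j|,
\]
and so $\sum_{j\le N}\E\sigma_j^2\le1+2\Delta$.

With $\bar Y_j=\sum_m\bar p_{j,m}Y_{j,m}$, we have $\sigma_j^2\ge\sum_m\bar p_{j,m}(Y_{j,m}-\bar Y_j)^2$. On $\{|y_{j-1}|\le L\}$, each $\bar p_{j,m}$ is at least $\nu_m/L$. There $|Y_{j,m}-\bar Y_j|\le C\sigma_j$, and hence $|\delta_j|\le Cd_j\sigma_j$. Elsewhere $|\delta_j|\le1$. Lemmas~\ref{le:conc} and~\ref{le:track} now give
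\[
\Delta\le C\sqrt{N\eps^3(1+2\Delta)}+CN\eps^3,
\]
which implies $\Delta\le C\sqrt{N\eps^3}$.

\step{Step 2: a variance bound.} Let $\eps\le\eps_0$ and let $\varphi:\X\to[0,1]$ be $C$-Lipschitz. We claim that
\begin{equation}\label{eq:var}
\Var\Big(\sum_{j=0}^{N-1}\varphi(y_j)\Big)\le CN.
\end{equation}
Let $S_n(y)$ be the mean of $\sum_{j=0}^{n-1}\varphi(y_j)$ when $y_0=y$. For $y\le y'$, couple the flows $x(\cdot)\le\tilde x(\cdot)$ as before, and match the terms of the two sums that come from the same order. Each sum has at most $\Nx$ unmatched terms. Since $\tilde x-x$ is independent of $x$,
\[
|S_n(y')-S_n(y)|\le C|y'-y|+\E\Nx+\frac C\eps\int_0^\infty\E|x(t)|\;\E|\tilde x(t)-x(t)|\,dt\le\frac{C|y|\,|y'-y|}{\eps}.
\]
The last step uses \eqref{eq:extra} and $\E x(t)=x^*+e^{-(\mathrm{Id}-\alpha)t}(y-x^*)$. Comparing both $y_{j-1}$ and $y_j$ with $x_j$, we get $|S_n(y_j)-S_n(y_{j-1})|\le C|y_{j-1}|(1+u_j)$. The $j$th increment of the Doob martingale of the sum in \eqref{eq:var} is $S_{N-j}(y_j)-\E[S_{N-j}(y_j)\mid\F_{j-1}]$. Its variance is thus at most $C\,\E|y_{j-1}|^2\le C$, which proves \eqref{eq:var}.

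\step{Step 3: proof of (ii).} We may assume $N\eps^3\ge3$. Take $\theta$ from Theorem~\ref{th:lower}, so that the optimal expected profits satisfy $V_N-U_N\ge cN\eps^{3/2}$, and choose the target $(V_N+U_N)/2$. With $u$ standard exponential, put
\[
\varphi^V(y)=\E\psi_\theta\big(\pi(\Phi_{\eps u}(y))\big),\qquad \varphi^U(y)=\psi_\theta\big(\E\pi(\Phi_{\eps u}(y))\big).
\]
Both are $C$-Lipschitz, because $\Phi_r$ is $e^{Cr}$-Lipschitz and $\eps\le\eps_0$. Up to a martingale with bounded increments, the profit of the optimal continuous strategy equals $\sum_{j<N}\varphi^V(y_j)$, and that of any event-driven strategy is at most $\sum_{j<N}\varphi^U(y_j)$. These sums have means $V_N$ and $U_N$. By \eqref{eq:var} and Chebyshev's inequality, each profit falls on the other side of the target with probability at most $CN/(V_N-U_N)^2\le C/(N\eps^3)$.
\end{proof}

\section*{Conclusion}

Under an exponential Hawkes flow satisfying \textbf{(Hmix)}, continuous monitoring can improve the best event-driven strategy by order $\min(1,(\beta/\Lambda)^{3/2})$ per arrival, and by no more in books of bounded span. For bounded rewards and small $\beta/\Lambda$, the advantage is negligible over much fewer than $(\Lambda/\beta)^3$ arrivals, and it can be decisive over much longer horizons.

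When $\nu$ is an eigenvector of $\alpha$, as for two perfectly symmetric flows, the upper bounds still hold, but we do not claim that they are sharp. We have not treated several decay rates, flows that react to the market maker, or the behavior of the constants near criticality.

\appendix

\section{Proof of Lemma \ref{le:conc}}\label{a:conc}

We use an exponential drift argument in the manner of \citet{Ha}. Write $y=y_{j-1}$ and $\zeta=y-x^*$. By \eqref{eq:chain},
\[
|y_j-y|\le C\eps(1+u_j),\qquad \E[y_j-y\mid\F_{j-1}]=\eps v(y)+\eps\alpha p(y)+O(\eps^2)=-\eps\frac{(\mathrm{Id}-\alpha)\zeta}{|y|}+O(\eps^2).
\]
The eigenvalues of $\mathrm{Id}-\alpha$ have positive real parts. So there is a positive definite $M$ with $M(\mathrm{Id}-\alpha)+(\mathrm{Id}-\alpha)^\top M=2\,\mathrm{Id}$. Let $R(y)=(1+\zeta^\top M\zeta/\eps)^{1/2}$ and $R_j=R(y_j)$. The gradient of $R$ is $M\zeta/(\eps R)=O(\eps^{-1/2})$, and its Hessian is $O(\eps^{-1})$. In particular $|R_j-R_{j-1}|\le C\sqrt\eps(1+u_j)$. Taylor's formula and $e^t\le1+t+t^2e^{|t|}$ give, for $\eps\le\eps_0$,
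\[
\E[e^{R_j-R_{j-1}}\mid\F_{j-1}]\le1-\frac{\|\zeta\|^2}{R(y)\,|y|}+C_3\eps.
\]
We have $|y|\le C(1+\sqrt\eps R(y))$, and $\|\zeta\|^2\ge c\eps R(y)^2$ when $R(y)\ge2$. In that case the fraction is at least $c\eps\min(R(y),\eps^{-1/2})$. For small $\eps_0$, it exceeds $(C_3+1)\eps$ once $R(y)$ exceeds a constant. Hence $\E[e^{R_j}\mid\F_{j-1}]\le(1-\eps)e^{R_{j-1}}+C\eps$. As $R_0\le C_4/\sqrt\eps$,
\[
\E e^{R_j}\le(1-\eps)^je^{C_4/\sqrt\eps}+C.
\]

By Jensen's inequality $\E e^{\sqrt\eps R_j}\le C$, so $\E|y_j|^2\le C$. By Markov's inequality $\P(\sqrt\eps R_j>C_4+1)\le Ce^{-1/\sqrt\eps}\le C\eps^3$, which provides $L$. For $j\ge\eps^{-2}$ we have $\E e^{R_j}\le C$, and so $\E|y_j-x^*|^2\le C\eps\,\E R_j^2\le C\eps$. \qed

\section{Proof of Lemma \ref{le:track}}\label{a:track}

Since $d_j\le2$, we may assume $\eps\le\eps_0$. Introduce the $\F_{j-1}$-measurable quantities
\[
\bar x_j=\Phi_\eps(y_{j-1}),\qquad \xi_j=x'_j-\bar x_j,\qquad \rho_j=\min(|\xi_j|,1),
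\]
and note that $\xi_1=0$. The map $r\mapsto p(\Phi_r(y))$ has a bounded second derivative and $\E u_j=1$, so $\bar p_j=p(\bar x_j)+O(\eps^2)$. Thus $d_j\le2\rho_j+C\eps^2$, and it suffices to prove
\begin{equation}\label{eq:goal}
\sum_{j\le N}\E\rho_j^2\le CN\eps^3.
\end{equation}
We show that $\xi_j$ receives a nearly centered noise of size $\eps^2$ at each step, and contracts at rate $\eps$.

\step{Step 1: $w_j$ is close to $u_j$.} By \eqref{eq:p}, with $x=\Phi_r(y)$,
\[
\frac{d}{dr}\log p_m(x)=\frac{\nu_m}{p_m(x)|x|^2}-\frac1{|x|^2}\in[-1,1],
\]
because $p_m(x)|x|\ge\nu_m$ and $|x|\ge1$. Hence $f_j(u+t)/f_j(u)$ lies between $e^{-(1+\eps)t}$ and $e^{-(1-\eps)t}$ for $t\ge0$, and the hazard rate $f_j(u)/\int_u^\infty f_j$ lies in $[1-\eps,1+\eps]$. By \eqref{eq:w}, $w_j$ is the integral of this rate over $[0,u_j]$. Therefore
\begin{equation}\label{eq:wu}
|w_j-u_j|\le\eps u_j.
\end{equation}

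\step{Step 2: the noise.} Write $y=y_{j-1}$ and $m=m_j$, and let $P$ be the Jacobian matrix of $v$ at $y$. For $a,b\ge0$, put $\Psi(a,b)=\Phi_{\eps b}(\Phi_{\eps a}(y)+\eps\alpha_m)$. Uniformly in $x\ge\nu$, we have $\Phi_r(x)=x+rv(x)+\frac{r^2}2\nabla v(x)v(x)+O(r^3)$. Applying this twice gives
\[
\Psi(a,b)=y+\eps\alpha_m+\eps(a+b)v(y)+\tfrac12\eps^2(a+b)^2Pv(y)+\eps^2b\,P\alpha_m+O\big(\eps^3(1+a+b)^3\big).
\]
Define $\eta_j=\Phi_{\eps w_j}(\bar x_j+\eps\alpha_m)-\bar x_{j+1}=\Psi(1,w_j)-\Psi(u_j,1)$. By \eqref{eq:wu},
\[
\eta_j=\eps(w_j-u_j)v(y)+\eps^2(w_j-1)P\alpha_{m_j}+O\big(\eps^3(1+u_j)^3\big).
\]
Given $\F_{j-1}$, the first term is centered because $w_j$ and $u_j$ both have mean $1$. The second is centered because $w_j$ is independent of $(\F_{j-1},m_j)$. Using \eqref{eq:wu} again,
\begin{equation}\label{eq:eta}
\big|\E[\eta_j\mid\F_{j-1}]\big|\le C\eps^3,\qquad \E\big[|\eta_j|^2\mid\F_{j-1}\big]\le C\eps^4.
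\end{equation}

\step{Step 3: the error recursion.} By the definitions,
\[
\xi_{j+1}-\xi_j=\eta_j+\int_0^{\eps w_j}\Big[v\big(\Phi_r(x'_j+\eps\alpha_m)\big)-v\big(\Phi_r(\bar x_j+\eps\alpha_m)\big)\Big]dr.
\]
Gronwall's lemma gives $\nabla\Phi_r=\mathrm{Id}+O(re^{Cr})$. So the map $x\mapsto v(\Phi_r(x+\eps\alpha_m))-v(x)$ and its derivative are both $O((r+\eps)e^{Cr})$ on $\{x\ge\nu\}$. The integral therefore equals
\[
\eps w_j\big(v(x'_j)-v(\bar x_j)\big)+O\big(\eps^2\rho_j(1+w_j)^2e^{C\eps w_j}\big).
\]
With \eqref{eq:eta} and $|v(x'_j)-v(\bar x_j)|\le C\rho_j$, we obtain
\begin{equation}\label{eq:rec}
\begin{split}
\E[\xi_{j+1}-\xi_j\mid\F_{j-1}]&=\eps\big(v(x'_j)-v(\bar x_j)\big)+O(\eps^2\rho_j+\eps^3),\\
\E\big[|\xi_{j+1}-\xi_j|^2\mid\F_{j-1}\big]&\le C(\eps^2\rho_j^2+\eps^4).
\end{split}
\end{equation}

\step{Step 4: contraction.} Let $s(\xi)$ be the sum of the coordinates of $\xi$. With $L$ from Lemma~\ref{le:conc}, set
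\[
F(\xi)=\big(1+\|\xi\|^2+L\,s(\xi)^2\big)^{1/2}.
\]
Its gradient is $O(\min(|\xi|,1))$ and its Hessian is bounded. By \eqref{eq:rec} and $\eps^3\rho_j\le\eps^2\rho_j^2+\eps^4$,
\[
\E[F(\xi_{j+1})-F(\xi_j)\mid\F_{j-1}]\le\eps\,\nabla F(\xi_j)\cdot\big(v(x'_j)-v(\bar x_j)\big)+C(\eps^2\rho_j^2+\eps^4).
\]
Put $s=s(\xi_j)$ and $b=(\bar x_j-\nu)/|\bar x_j|$. Then $\|b\|\le1$, $s(b)=1-1/|\bar x_j|$, and $v(x'_j)-v(\bar x_j)=-(\xi_j-sb)/|x'_j|$. The scalar product above thus equals
\[
-\frac{\|\xi_j\|^2-s\,b\cdot\xi_j+Ls^2/|\bar x_j|}{F(\xi_j)\,|x'_j|}.
\]
On $\{|y_{j-1}|\le L\}$ we have $|\bar x_j|\le L$. There the numerator is at least $\|\xi_j\|^2/2$ and the denominator is at most $C(1+|\xi_j|)^2$, so the scalar product is at most $-c\rho_j^2$. Elsewhere it is at most $C$, since $\nabla F$ and $v$ are bounded. For $\eps_0$ small, Lemma~\ref{le:conc} gives
\[
\E F(\xi_{j+1})-\E F(\xi_j)\le-c\eps\,\E\rho_j^2+C\eps^4+C\eps\,\P(|y_{j-1}|>L)\le-c\eps\,\E\rho_j^2+C\eps^4.
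\]
Since $F\ge1=F(\xi_1)$, summing over $j\le N$ yields \eqref{eq:goal}. \qed

\end{document}
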